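# Late and Recurrent Grokking in Two-Layer ReLU Convolutional Neural Networks for Correlated XOR Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU CNNs trained by gradient descent can overfit XOR-type data benignly, even when the correlation $\cos\theta$ between the features of the two classes tends to one. This guarantee, due to Meng, Zou and Cao (2023), assumes a very small learning rate and no weight decay. We determine how far these assumptions can be relaxed. First, we find the sharp learning rate threshold. Above it, but still at a stable learning rate, the CNN interpolates after one step and then stays at chance level for exponentially many steps. The logarithm of its grokking time has a half-normal limit law. Second, weight decay $\lambda$ removes this delay but has a sharp threshold of its own, at $\eta\lambda=1-\cos\theta$. Above this threshold the CNN repeatedly gains and loses generalization while its training loss is small and flat, and we compute the time average of its test error. We also give an example in which the test error never converges. All of these effects come from filters that overshoot a kink of the ReLU.

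## 1 Introduction

Over-parameterized models can fit noisy labels and still predict well (Bartlett et al., 2020). For two-layer networks trained by gradient descent, such benign overfitting was first proved on problems with a linear Bayes classifier (Frei et al., 2022; Cao et al., 2022; Kou et al., 2023). Meng, Zou and Cao (2023) extended the theory to XOR-type data, and allowed the angle $\theta$ between the features of the two classes to be as small as $1-\cos\theta=\widetilde\Theta(n^{-1/2})$.

Their learning rate is polynomially smaller than what smoothness of the loss would require. Such a restriction looks like a by-product of the proof, and one would expect any stable learning rate to work, with or without a little weight decay. We show that this expectation is false for highly correlated features.

Write $\varepsilon=1-\cos\theta$, let $m$ be the width, and let $h\le 1$ be the learning rate in units of the smoothness scale. Our contributions are the following.

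1. **An exponential lower bound on the number of iterations.** Without weight decay, the training error is zero from the first step. However, the test error stays at $1/2$ until time $h^{-1}\exp\{\Theta(h/(\varepsilon\sqrt m))\}$, and then drops to the Bayes rate. We obtain the limit law of the exponent. This enlarges the admissible learning rate of Meng et al. by a polynomial factor and shows that no further enlargement is possible.

2. **A sharp threshold for weight decay.** If $\eta\lambda/\varepsilon\to\rho<1$, overfitting becomes benign in polynomial time and remains so. If $\rho>1$, it alternates between benign and harmful, at every polynomial width. The average test error is an explicit function of $\rho$ that tends to $1/2$ as $\rho\to\infty$.

3. **Non-convergence.** We give instances in which the training error is zero at all times $t\ge1$, and the test error oscillates forever.

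Section 2 describes the setting and Section 3 states the results. Section 4 explains the proof, Section 5 works out an example, and Section 6 concludes. Complete proofs are in the appendix.

### 1.1 Additional Related Works

**Delayed generalization.** Grokking was named by Power et al. (2022). The closest result to our first theorem is that of Z. Xu et al. (2024) on orthogonal XOR clusters. Their network is at chance level at step one and generalizes for $Cn^{0.01}\le t\le\sqrt n$, but no delay beyond the first step is proved. M. Xu, Vardi and Safran (2026) prove a delay of order $1/(\eta\lambda)$ in ridge regression. Lyu et al. (2024), Boursier et al. (2025) and Kim (2026) also study delays governed by weight decay, while Beck et al. (2024) and Gning and Dohmatob (2026) analyze delays in logistic models. Our delay is created by a single discrete step from a small initialization. It is exponential because weights grow logarithmically under the logistic loss (Soudry et al., 2018).

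**Oscillation and loss of generalization.** Cycles accompanied by spikes of the training loss have been observed with normalization and weight decay (Lobacheva et al., 2021) and with adaptive optimizers (Thilak et al., 2022). Varma et al. (2023) observed "ungrokking" when the training set is reduced. We are not aware of an earlier proof that gradient descent on a fixed sample repeatedly loses and regains generalization with a flat training loss.

**Dynamics at a kink.** ReLU neurons can be attracted to activation boundaries (Maennel et al., 2018), and gradient descent with a constant step need not converge at non-smooth points (Kumar, 2024). The one-dimensional map that arises in our proof is the neuron model of Nagumo and Sato (1972). Such maps are typically periodic (Nogueira et al., 2018). We prove the variant of this fact that we need.

### 1.2 Notation

Limits are taken as $n\to\infty$, and other parameters may depend on $n$ unless they are called fixed. We write $x\ll y$ for $x=o(y)$, and "w.h.p." for "with probability $1-o(1)$". Error terms are uniform in the samples, the filters and the stated range of times. We put $\sigma(x)=x_+=\max\{x,0\}$ and $g(x)=1/(1+e^x)$.

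## 2 Learning Correlated XOR Data with Two-Layer CNNs

We use the data and the network of Meng et al. (2023).

**Definition 2.1.** Let $a\perp b$ be nonzero vectors in $\mathbb R^d$. Put $u=a+b$ and $v=a-b$, with common norm $\|\mu\|$ and angle $\theta$. Fix $p\in[0,1/2)$. A data point $(x,y)$ is generated as follows.

1. The signal $\mu$ is uniform on $\{\pm u,\pm v\}$. Its clean label is $\bar y(\pm u)=1$ or $\bar y(\pm v)=-1$.
2. The noise $\xi$ is an independent $N(0,\sigma_p^2I)$ vector in the orthogonal complement of $\mathrm{span}\{a,b\}$. The input $x$ consists of the patches $\mu$ and $\xi$ in random order.
3. The label $y$ is $\bar y(\mu)$, flipped independently with probability $p$.

The CNN has filters $w_{j,r}$, for $j=\pm1$ and $r\in[m]$, and computes

$$f(W,x)=F(\mu)+F(\xi),\qquad F(z)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\sigma(\langle w_{j,r},z\rangle).$$

Given $n$ independent samples, let $L(W)=\frac1n\sum_i\ell(y_if(W,x_i))$ with $\ell(x)=\log(1+e^{-x})$. The entries of $W^0$ are independent $N(0,\sigma_0^2)$, and

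$$W^{t+1}=(1-\eta\lambda)W^t-\eta\nabla L(W^t).$$

The test error is $R_t=\mathbb P_{(x,y)}(yf(W^t,x)\le0)$, and the Bayes rate is $p$. We use the dimensionless parameters

$$\varepsilon=1-\cos\theta,\qquad h=\frac{\eta\sigma_p^2d}{nm},\qquad S=\frac{(1-2p)n\|\mu\|^2}{4\sigma_p^2d},\qquad \tau=\sigma_0\sigma_p\sqrt d,\qquad \gamma=\eta\lambda,\qquad q=1-\gamma.$$

All our learning rates have $h\le1$. Then $\eta\|\nabla^2L\|\le 1/2+o(1)$ wherever $L$ is smooth (Lemma A.2), which is well below the usual stability limit of $2$.

## 3 Main Results

The first two theorems share the following condition.

**Condition 3.1.** For a horizon $T$ and an accuracy $\delta=o(\varepsilon)$, put $H=\log(3+hT)$ and suppose that:

1. The angle and the learning rate satisfy $n^{-1/2}\ll\varepsilon\ll1$ and $\varepsilon\le h\le1$.
2. The width satisfies $\log n\ll m\le n^{O(1)}$.
3. The dimension is large enough that $d\gg n^2m\log n$ and $SH\le\delta$.
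4. The initialization satisfies $nH\sqrt{(\log n)/d}\le\delta q^T\tau$ and $\tau=o(S\varepsilon h)$.

The upper bound on $\tau$ makes the initial network negligible. The lower bound keeps almost all activations on noise patches from switching, as in the small-angle analysis of Meng et al. Together they imply $n\|\mu\|^4\varepsilon^2\gg\sigma_p^4d$, so the failures below are not caused by a weak signal.

Items 3 and 4 can always be met: take $S=\delta/H$, $\tau=S\varepsilon h/\log n$, and $d$ polynomial in $n$, $H$, $1/\delta$ and $q^{-T}$.

### 3.1 Gradient Descent without Weight Decay

Define

$$\Lambda=\frac{h}{(1+e^{h/4})\,\varepsilon\sqrt{2m}},\qquad Z=\frac{\#\{r:\langle w^0_{+1,r},u\rangle>0\}-\#\{r:\langle w^0_{-1,r},v\rangle>0\}}{\sqrt{m/2}}.$$

The variable $Z$ depends only on the initialization and converges in law to $N(0,1)$.

**Theorem 3.2.** Let $\lambda=0$, and suppose that Condition 3.1 holds with $H\le h/(10\varepsilon)$. Fix $\nu\in(0,1)$. Then w.h.p. the following hold for all $t\le T$.

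1. The training error is zero for $t\ge1$. Moreover, $L(W^t)=(ht)^{-1+o(1)}$ as $ht\to\infty$.
2. If $t\ge2$ and $\log(1+ht)\le(1-\nu)\Lambda|Z|$, then $R_t=1/2+o(1)$.
3. If $\log(ht)\ge(1+\nu)\Lambda|Z|+2$, then $R_t=p+o(1)$.

Since $\Lambda\ll h/\varepsilon$, the horizon can be chosen beyond the transition. Let $T_{\rm grok}$ be the first $t\ge2$ with $R_t\le 1/4+p/2$. When $1\ll\Lambda\ll H$, the theorem gives

$$\frac{\log(hT_{\rm grok})}{\Lambda}\ \xrightarrow{\ d\ }\ |N(0,1)|.$$

The theorem also identifies the admissible learning rates. Under its hypotheses and with $hT\to\infty$, we have $R_T\to p$ in probability **if and only if**

$$h\ll(1-\cos\theta)\sqrt m\,\log(hT).\tag{3.1}$$

Meng et al. assume $h=\widetilde O(n/\sqrt d)$. At the smallest angles they allow, $\varepsilon=\widetilde\Theta(n^{-1/2})$, and with polylogarithmic width, taking $h=1$ delays generalization for $\exp\{\widetilde\Theta(\sqrt n)\}$ steps.

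### 3.2 Gradient Descent with Weight Decay

For independent uniform variables $U,U'$ on $[0,1]$, put

$$\Phi(\rho)=\mathbb P\big((1+2\rho)^{U}-(1+2\rho)^{U'}>2\big).$$

This function is zero for $\rho\le1$, positive for $\rho>1$, and tends to $1/2$ as $\rho\to\infty$.

**Theorem 3.3.** Fix $h\in(0,1]$ and $\rho>0$. Suppose that $\varepsilon\ll n^{-1/4}$ and $\eta\lambda/\varepsilon\to\rho$. Put

$$T_0=\lceil20/\gamma\rceil,\qquad T_1=\lceil\gamma^{-1}\log(1/\varepsilon)\rceil,\qquad T=T_1+\lceil B/\gamma\rceil,$$

where $0\le B\ll1/\varepsilon$. Suppose that Condition 3.1 holds with $\delta\ll1/(nm)$. Then w.h.p. the following hold.

1. The training error is zero on $[1,T]$. On $[T_0,T]$ the training loss is $O(\varepsilon\log n)$, and it is constant up to a factor $1+O(1/n)$.
2. If $\rho<1$, then $R_t=p+o(1)$ for all $t\in[T_1,T]$.
3. If $\rho>1$, then for every fixed $k_0$ there are times $t_1<t_1'<\dots<t_{k_0}<t'_{k_0}$ in $[T_0,T]$ with
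$$R_{t_k}\ge p+\frac{1-2p}{4}-o(1),\qquad R_{t'_k}=p+o(1).$$
4. If $B\gg\varepsilon\sqrt n$, then the average of $R_t$ over $[T_1,T]$ is $p+(1-2p)\Phi(\rho)+o(1)$.

The threshold $\eta\lambda=1-\cos\theta$ does not depend on the width, and crossing it is invisible in the training curve. The dimension can be polynomial in $n$ whenever $B=O(\log n)$. This covers conclusions 1–3 at all the stated angles, and conclusion 4 when $\varepsilon\sqrt n\ll\log n$.

The next theorem has no finite horizon.

**Theorem 3.4.** Fix $\rho\in(1,2]$. Let $n^{-1/2}\ll\gamma\ll n^{-1/4}$, $\log n\ll m\le n^{O(1)}$ and $d=n^5$. One can choose $\theta$ with $\gamma/\varepsilon\to\rho$, and $\|\mu\|,\sigma_0,\eta,\lambda$ with $\eta\lambda=\gamma$, such that w.h.p. the training error is zero for every $t\ge1$, while

$$\liminf_{t\to\infty}R_t=p+o(1),\qquad \limsup_{t\to\infty}R_t\ge p+\frac{1-2p}{4}-o(1).$$

In this example $h$ is much smaller than $\gamma$. The network fits every label, including the flipped ones, but its margins are small and its loss stays near $\log2$.

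## 4 Overview of Proof Technique

**Balance of the four clusters.** Let $g_i^t=g(y_if(W^t,x_i))$, and define $\alpha_i^0=0$ and $\alpha_i^{t+1}=q\alpha_i^t+hg_i^t$. For $z\in\{\pm u,\pm v\}$, put

$$c_z(t)=\frac{4}{(1-2p)n}\sum_{i:\mu_i=z}y_i\bar y(z)\,hg_i^t,\qquad C_z(t)=\frac{4}{(1-2p)n}\sum_{i:\mu_i=z}y_i\bar y(z)\,\alpha_i^t .$$

Thus $C_z(t+1)=qC_z(t)+c_z(t)$. Following the virtual sequence comparison of Meng et al., we compare $\alpha_i^t$ with the scalar recursion

$$A_0(s)=0,\qquad A_{t+1}(s)=qA_t(s)+h\,g(sA_t(s)),\qquad s\in(0,1].$$

Monotonicity in $s$ makes the comparison uniform over exponentially many steps.

**Proposition 4.1.** Suppose that Condition 3.1 holds and $\gamma=O(\varepsilon)$. There is a deterministic sequence $C(t)=(1+o(1))A_t(1/2)$, with $C(t)\ge h/2$, such that w.h.p., for $1\le t\le T$,

$$C_z(t)=(1+o(\varepsilon))C(t),\qquad \alpha_i^t=(1+o(1))C(t),\qquad y_if(W^t,x_i)=(\tfrac12+o(1))C(t).$$

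**Characterization of signal learning.** Pair each signal with the nearby signal of the opposite class: $(\pm u)'=\pm v$ and $(\pm v)'=\pm u$. The filters split into four groups

$$G_z=\{(j,r):j=\bar y(z),\ \langle w^0_{j,r},z\rangle>0\}.$$

For a filter $w$ in $G_z$, put $P_t=\langle w^t,z\rangle/S$ and $Q_t=\langle w^t,z'\rangle/S$. We call it a *bulk* filter if $Q_0>0$, and a *wedge* filter otherwise. It is *kicked* at time $t$ if $Q_t<0$. Define

$$K_t=\sum_{s<t}q^{t-1-s}\big(c_{z'}(s)+c_{-z'}(s)\big)\mathbf 1\{Q_s<0\},\qquad E_z(t)=C_{z'}(t)-(1-\varepsilon)C_z(t).$$

**Lemma 4.2.** Suppose that $C_z(s)=(1+o(\varepsilon))C(s)>0$ for all $z$ and $1\le s\le t$, and that all terms of $K_t$ are nonnegative for every filter. Then $E_z(t)=(1+o(1))\varepsilon C(t)$, and each filter in $G_z$ satisfies

$$P_t=q^tP_0+E_{z'}(t)+(1-\varepsilon)K_t>0,\qquad Q_t=q^tQ_0-E_z(t)+K_t.\tag{4.1}$$

Moreover, at time $t$,

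$$\frac{\bar y(z)F(z)}{S}=\frac1m\Big[\sum_{G_z}P_t-\sum_{G_{z'}}(Q_t)_+-\sum_{G_{-z'}}(-Q_t)_+\Big].\tag{4.2}$$

While a filter is active on both $z$ and $z'$, their gradients cancel up to a relative error $\varepsilon$. The remainder is the useful signal, and it pushes $Q_t$ slowly toward zero. When $Q_t$ crosses zero, $-z'$ replaces $z'$ and the two gradients add. The filter then moves about $2/\varepsilon$ times further than usual.

Without weight decay, every filter is kicked at the start of training. The kicks cancel between the groups only up to $h/\sqrt m$, and the signal $\varepsilon\log(ht)$ needs exponential time to overtake this remainder.

With weight decay, the signal saturates and the kicks recur. Sampling noise gives the groups different periods, so the kicks stop cancelling at any width. Each kick is $2\rho$ times the saturated signal, and this produces the threshold $\rho=1$.

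## 5 An Example

Take $\sigma_p=1$, a small fixed $p$, and

$$\varepsilon=n^{-2/5},\qquad m=n^{3/5},\qquad \|\mu\|^2=n^8,\qquad d=n^{13},\qquad \sigma_0=\frac{nm}{d}\,\mathrm{polylog}(d).$$

This is the initialization prescribed by Meng et al. for their asymptotically challenging regime. Their requirements

$$d=\widetilde\Omega(n^3m^3\|\mu\|^2),\qquad \|\mu\|\varepsilon=\widetilde\Omega(m),\qquad \|\mu\|^4\varepsilon^2=\widetilde\Omega(m^2d),\qquad \varepsilon=\widetilde\Omega(n^{-1/2})$$

all hold. Their theorem therefore gives benign overfitting for $h=\widetilde O(n^{-11/2})$.

Here $S=\Theta(n^{-4})$ and $\tau=\widetilde\Theta(n^{-4.9})$. Theorem 3.2 applies for every $h\in[n^{-1/5},1]$, with $T=\lceil\exp(n^{1/8})\rceil$ and $\delta=n^{-0.45}$.

- For $h=n^{-1/5}$, overfitting is benign from step $8n^{1/5}$ up to $T$.
- For $h=1$, the test error stays at $1/2+o(1)$ until step $\exp\{\Theta(n^{1/10})|Z|\}$.

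For generalization in polynomial time, the exponent $-11/2$ can thus be raised to $-1/10$, and no further.

## 6 Conclusions

For highly correlated XOR features, the discreteness of gradient descent limits benign overfitting well before stability does. The limits are (3.1) for the learning rate and $\eta\lambda<1-\cos\theta$ for weight decay.

Two questions remain open. Theorems 3.2 and 3.3 need the lower bound on the initialization in Condition 3.1, and we do not know whether it can be removed. We also do not prove oscillation for all time together with a small loss: Theorem 3.3 has a finite horizon, and Theorem 3.4 has small margins.

## Appendix A. Preliminary Lemmas

Let $M_z=|G_z|$, and let $V_z$ be the number of wedge filters in $G_z$.

**Lemma A.1.** Suppose that $\log n\ll m\le n^{O(1)}$, $d\gg n^2\log n$ and $\theta\to0$. Then w.h.p. all four signals occur in the sample, and the following hold.

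1. $\langle\xi_i,\xi_k\rangle/(\sigma_p^2d)=\mathbf 1\{i=k\}+O(\sqrt{(\log n)/d})$. In particular, $\Xi=[\xi_1,\dots,\xi_n]$ has $\|\Xi\|^2=(1+o(1))\sigma_p^2d$.
2. $\|w^0_{j,r}\|\le2\sigma_0\sqrt d$, and $\langle w^0_{j,r},z\rangle=O(\tau\sqrt{S(\log n)/n})$ for each signal $z$.
3. For each $i,j$, we have $\frac1m\sum_r|\langle w^0_{j,r},\xi_i\rangle|=O(\tau)$, and a fraction $\frac12+o(1)$ of these inner products are positive.
4. $M_z=(\frac12+o(1))m$, $V_z=o(m)$ and $V_z-V_{z'}=o(\sqrt m)$.

*Proof.* The first three items follow from Gaussian, Bernstein and Hoeffding tail bounds with a union bound. The norm of $\Xi$ follows from Gershgorin's theorem. For the last item, apply Chebyshev's inequality to $M_z\sim\mathrm{Bin}(m,1/2)$ and $V_z\sim\mathrm{Bin}(m,\theta/2\pi)$. ∎

We work on this event from now on. Under Condition 3.1, item 2 gives

$$P_0,\,Q_0=o\big(\varepsilon h\sqrt{\delta(\log n)/n}\big).\tag{A.1}$$

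**Lemma A.2.** Let $h\le1$ and $S,\gamma=o(1)$. Then $\eta\|\nabla^2L\|\le(1+o(1))h/2$ wherever all training preactivations are nonzero. Almost surely, no iterate has a zero training preactivation.

*Proof.* On each activation region, $f(W,x_i)$ is linear in $W$. For $\beta\in\mathbb R^n$,

$$\Big\|\sum_i\beta_i\nabla f(W,x_i)\Big\|^2\le\frac2m\big(n\|\mu\|^2+\|\Xi\|^2\big)\|\beta\|^2 .$$

Together with $0\le\ell''\le1/4$, this proves the first claim. The Jacobian $qI-\eta\nabla^2L$ of the update is therefore invertible on each region, so preimages of null sets are null. By induction, every $W^t$ has a density given the data. ∎

**Lemma A.3.** Let $h\le1$ and $\gamma\le1/2$.

1. $A_t(s)$ is nondecreasing in $t$ and nonincreasing in $s$, while $sA_t(s)$ is nondecreasing in $s$.
2. $sA_t(s)\le\log(1+2sht)$. If $\gamma=0$, then also $sA_t(s)\ge\log(1+sht/2)$.
3. If $\gamma>0$, let $A_\infty=A_\infty(s)$ solve $\gamma A_\infty=hg(sA_\infty)$. Then $0\le A_\infty-A_t(s)\le A_\infty e^{-\gamma sA_\infty t/2}$.

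*Proof.* Since $|g'|\le1/4$, the map $A\mapsto qA+hg(sA)$ is increasing. It is nonincreasing in $s$ when $A\ge0$. The sequence $x_t=sA_t(s)$ follows the map $x\mapsto qx+shg(x)$, which increases in both $x$ and $s$. This proves item 1.

For $x\ge0$ we have $e^xg(x)\in[1/2,1]$, and for $y\in[0,1/2]$ we have $y\le e^y-1\le2y$. Hence $e^{x_{t+1}}-e^{x_t}\le2sh$, and this difference is at least $sh/2$ when $\gamma=0$. This proves item 2.

On $[0,A_\infty]$, the derivative of the first map is at most $1-\frac s2hg(sA_\infty)=1-\gamma sA_\infty/2$. This proves item 3. ∎

## Appendix B. Noise Memorization and Proof of Proposition 4.1

We use the signal-noise decomposition of Cao et al. (2022). Put

$$\zeta^t_{j,r,i}=\langle w^t_{j,r},\xi_i\rangle,\qquad \beta^t_{j,r,i}=\sum_{s<t}q^{t-1-s}hg_i^s\,\mathbf 1\{\zeta^s_{j,r,i}>0\}\in[0,\alpha_i^t].$$

Let $\bar\alpha^t=\max_i\alpha_i^t$ and $\chi=n\sqrt{(\log n)/d}$. The component of $w^t_{j,r}-q^tw^0_{j,r}$ orthogonal to the signals is $j\sum_iy_i\beta^t_{j,r,i}\xi_i/(\sigma_p^2d)$. Thus

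$$\zeta^t_{j,r,i}=q^t\zeta^0_{j,r,i}+jy_i\beta^t_{j,r,i}+O(\chi\bar\alpha^t).\tag{B.1}$$

It follows that $\sigma(\zeta^t_{j,r,i})$ is within $|\zeta^0_{j,r,i}|+O(\chi\bar\alpha^t)$ of $\beta^t_{j,r,i}\mathbf 1\{j=y_i\}$. The update rule also gives $\langle w^t_{j,r},\mu_i\rangle=O(\tau+S\bar\alpha^t)$. Therefore, for every $t$,

$$y_if(W^t,x_i)=\frac1m\sum_r\beta^t_{y_i,r,i}+O\big(\tau+(S+\chi)\bar\alpha^t\big).\tag{B.2}$$

**Step 1: comparison.** As long as $\bar\alpha^t\le5H$, the error in (B.1) is at most $\kappa_0\delta q^T\tau$ for a constant $\kappa_0$. The error in (B.2) is at most some $\kappa=O(\delta)$.

Put $\bar\zeta_{r,i}=\zeta^0_{y_i,r,i}/(\sigma_0\|\xi_i\|)$. Let $s_i^-\le s_i\le s_i^+$ be the fractions of $r\in[m]$ for which $\bar\zeta_{r,i}$ exceeds $2\kappa_0\delta$, $0$ and $-2\kappa_0\delta$, respectively. By Hoeffding's inequality, all of them are $\frac12+o(1)$ w.h.p.

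By (B.1) and induction, a filter with $\bar\zeta_{r,i}>2\kappa_0\delta$ stays active on $\xi_i$, so its coefficient $\beta^t$ equals $\alpha_i^t$. A filter with $\bar\zeta_{r,i}\le-2\kappa_0\delta$ stays inactive, so its coefficient is zero. Hence

$$s_i^-\alpha_i^t-\kappa\le y_if(W^t,x_i)\le s_i^+\alpha_i^t+\kappa.\tag{B.3}$$

We claim that

$$e^{-\kappa}A_t(s_i^+)\le\alpha_i^t\le e^{\kappa}A_t(s_i^-).\tag{B.4}$$

Since $\log g$ is 1-Lipschitz, (B.3) gives $\alpha_i^{t+1}\le q\alpha_i^t+he^\kappa g(s_i^-\alpha_i^t)$. The right side increases in $\alpha_i^t$. Substituting the upper bound at time $t$, and using that $g$ decreases, gives $\alpha_i^{t+1}\le e^\kappa A_{t+1}(s_i^-)$. The lower bound is symmetric.

Finally, $e^\kappa A_{t+1}(1/4)\le5H$ for $t+1\le T$ by Lemma A.3. This closes the induction, so (B.3) and (B.4) hold up to time $T$. By Lemma A.3(1),

$$\alpha_i^t=A_t(s_i)+O(\delta+s_i^+-s_i^-)\,A_t(1/2).\tag{B.5}$$

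**Step 2: independence.** Given the data, the $2m$ vectors $(\zeta^0_{j,r,i}/(\sigma_0\|\xi_i\|))_{i\le n}$ are independent $N(0,\Gamma)$. Here $\Gamma$ has unit diagonal and $\|\Gamma-I\|_F^2=O(n^2(\log n)/d)$.

Their total Kullback–Leibler divergence from standard Gaussians is

$$-m\log\det\Gamma\le m\|\Gamma-I\|_F^2=o(1).$$

By Pinsker's inequality we may assume, at a cost of $o(1)$ in probability, that the $\bar\zeta_{r,i}$ are independent standard Gaussians, independent of the data. Then $\mathbb E(s_i^+-s_i^-)=O(\delta)$, so w.h.p. $\frac1n\sum_i(s_i^+-s_i^-)=o(\varepsilon)$.

**Step 3: concentration, uniformly in time.** Define $C(t)=\mathbb E\,A_t(s_1\vee\frac14)$. Lemma A.3(1) gives $C(t)=(1+o(1))A_t(1/2)$ and $C(t)\ge h/2$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function of $n$ independent samples deviates from its mean by more than $x$ in supremum norm with probability at most $2e^{-2nx^2}$. For each of the eight values of $(\mu_i,y_i)$, apply it to the variable that equals $s_i$ when this value occurs and equals $2$ otherwise.

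Summation by parts then shows that w.h.p., simultaneously for all monotone $\varphi:[0,1]\to[0,1]$,

$$\frac4{(1-2p)n}\sum_{i:\mu_i=z}y_i\bar y(z)\varphi(s_i)=\mathbb E\varphi(s_1)+o(\varepsilon).$$

Take $\varphi(s)=A_t(s\vee\frac14)/A_t(\frac14)$ and use (B.5). This gives $C_z(t)=(1+o(\varepsilon))C(t)$ for all $1\le t\le T$. The other two claims follow from (B.3), (B.4) and $\kappa=o(h)$. ∎

## Appendix C. Signal Learning and Test Error

*Proof of Lemma 4.2.* The estimate for $E_z$ is immediate. Suppose that $P_s>0$. The filter is then active on $z$ and inactive on $-z$. By Lemma A.2, it is active on exactly one of $\pm z'$. The component of $w^{s+1}-qw^s$ in the signal plane is therefore

$$\frac S{\|\mu\|^2}\Big[c_z(s)\,z-c_{z'}(s)\,z'+\big(c_{z'}(s)+c_{-z'}(s)\big)\mathbf 1\{Q_s<0\}\,z'\Big].$$

Take inner products with $z$ and $z'$, and use $\langle z,z'\rangle=(1-\varepsilon)\|\mu\|^2$. This gives (4.1) at time $s+1$, and in particular $P_{s+1}>0$, so the induction continues.

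For (4.2), filters in $G_{-z}$ are inactive on $z$. Filters in $G_{z'}$ and $G_{-z'}$ have preactivations $SQ_t$ and $-SQ_t$ on $z$, respectively. ∎

**Lemma C.1 (first kick).** Under the assumptions of Proposition 4.1, put $c(0)=h/2$ and $c(1)=C(2)-qC(1)$. Then $c(1)=(1+o(1))hg(h/4)$, and:

1. Each wedge filter is kicked at time $0$ but not at time $1$, and has $K_1=2c(0)(1+o(\varepsilon))$.
2. Each bulk filter is first kicked at time $1$, and has $K_2=2c(1)(1+o(\varepsilon))$.

*Proof.* We have $c(1)=h\,\mathbb E g((s_1\vee\frac14)h/2)$, which gives the first claim. Proposition 4.1 at times $1$ and $2$ gives $c_z(s)=(1+o(\varepsilon))c(s)$ for $s=0,1$.

By (4.1) and (A.1), a bulk filter has $Q_1=-(1+o(1))\varepsilon h/2<0$. A wedge filter has $Q_1=(1+o(1))h>0$. ∎

**Lemma C.2 (test error).** Suppose that $\bar\alpha^t=O(C(t))$ and $\tau+C(t)\sqrt{n/d}=o(S\varepsilon C(t))$. Fix $\nu>0$. The test error conditional on $\mu=z$ is always at least $p$. It equals

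- $p+o(1)$ if $\bar y(z)F(z)\ge\nu S\varepsilon C(t)$;
- $1-p-o(1)$ if $\bar y(z)F(z)\le-\nu S\varepsilon C(t)$.

*Proof.* The component of a filter orthogonal to the signals has norm at most $2\sigma_0\sqrt d+\|\Xi\|\sqrt n\,\bar\alpha^t/(\sigma_p^2d)$. For a fresh noise patch, this gives $\mathbb E|F(\xi)|=O(\tau+C(t)\sqrt{n/d})$. Apply Markov's inequality and the independence of the label flip. ∎

The hypotheses of Lemma C.2 hold under Condition 3.1, because $C(t)\ge h/2$ and $\sqrt{n/d}\le\tau=o(S\varepsilon h)$.

## Appendix D. Proof of Theorem 3.2

Conclusion 1 follows from Proposition 4.1 and Lemma A.3(2).

**There is no second kick.** For $t\le T$ we have $C(t)\le4H$, so $E_z(t)\le(0.4+o(1))h$. After its first kick, each filter has $K_t\ge(2g(1/4)-o(1))h>0.8h$. By (4.1) and induction, $Q_t>0$ for $2\le t\le T$.

**The outputs.** Equations (4.1), (4.2) and (A.1) give

$$\frac{\bar y(z)F(z)}S=\frac{M_z+M_{z'}}mE_{z'}(t)-\frac\varepsilon m\sum_{G_z}K_t+\frac1m\Big(\sum_{G_z}K_t-\sum_{G_{z'}}K_t\Big)+o(\varepsilon h).$$

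By Lemma C.1,

$$\sum_{G_z}K_t=2c(1)M_z+2(c(0)-c(1))V_z+o(\varepsilon hm).$$

Put $D_t=\frac12\big(A_t(1/2)-hg(h/4)\big)$. Since $A_2(1/2)=h/2+hg(h/4)$, we have $D_t=\Theta(C(t))$ and $D_t\ge h/4$ for $t\ge2$. Using Lemma A.1(4), we obtain

$$\frac{\bar y(z)F(z)}{2\varepsilon S}=(1+o(1))D_t+\Lambda\Big(\frac{M_z-M_{z'}}{\sqrt{m/2}}+o(1)\Big).$$

Since $M_{-z}=m-M_z$, the last fraction equals $Z$ for $z\in\{u,-v\}$ and $-Z$ for $z\in\{v,-u\}$. The limit law of $Z$ has no atom at zero, so w.h.p. the last $o(1)$ is also $o(|Z|)$.

**The test error.** Lemma A.3(2) gives

$$\log(ht)-2\le D_t\le\log(1+ht).$$

In the range of conclusion 2, we have $D_t\le(1-\nu)\Lambda|Z|$. Two of the four normalized margins are then at most $-(\nu-o(1))D_t$, and the other two are at least $(1-o(1))D_t$. Lemma C.2 gives $R_t=\frac12(1-p)+\frac12p+o(1)=\frac12+o(1)$.

In the range of conclusion 3, we have $D_t\ge(1+\nu)\Lambda|Z|$. All four normalized margins are at least $(\nu/2-o(1))D_t$, so $R_t=p+o(1)$. ∎

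## Appendix E. Proof of Theorem 3.3

### E.1 Stationary Dynamics

This subsection is deterministic and is also used for Theorem 3.4. Assume that $n^{-1/2}\ll\varepsilon\ll n^{-1/4}$ and $\gamma/\varepsilon\to\rho$. Suppose that (4.1) and (4.2) hold on a time interval, and that on this interval

$$C_z(t)=C_z^*(1+O(1/n)),\qquad c_z(t)=\gamma C_z^*(1+O(1/n)),\qquad P_0,Q_0=O(C^*/n).\tag{E.1}$$

Suppose also that the positive numbers $C_z^*$ and $C^*$ satisfy

$$C_z^*=(1+o(\varepsilon))C^*,\qquad |C_z^*-C_{z'}^*|\ge\frac{C^*}{\psi\sqrt n}.\tag{E.2}$$

Here $\psi\to\infty$ slowly enough that $\psi\varepsilon^2\sqrt n\to0$. Whenever $B\gg\varepsilon\sqrt n$ is assumed, we also choose $\psi$ so that $B\gg\psi\varepsilon\sqrt n$. Put

$$E_z^*=C_{z'}^*-(1-\varepsilon)C_z^*,\qquad J_z=\frac{2\gamma C^*}{E_z^*},\qquad \tilde\gamma=-\log q,\qquad \Pi_z=\frac{\log(1+J_z)}{\tilde\gamma}.$$

Then $E_z^*=(1+o(1))\varepsilon C^*$ and $J_z\to2\rho$. Since $E_z^*-E_{z'}^*=(2-\varepsilon)(C_{z'}^*-C_z^*)$,

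$$\frac1{\psi\varepsilon\sqrt n}\le\Big|\log\frac{E_z^*}{E_{z'}^*}\Big|=o(1).\tag{E.3}$$

For a filter in $G_z$, let $X_t=K_t/E_z^*$. Because $1/(n\varepsilon)\le\varepsilon$, equations (4.1) and (E.1) give

$$Q_t=E_z^*(X_t-1+O(\varepsilon)),\qquad X_{t+1}=qX_t+(J_z+O(\varepsilon))\mathbf 1\{Q_t<0\}.\tag{E.4}$$

Call a kick at time $t$ *regular* if $X_t=1+O(\varepsilon)$.

**Lemma E.1.** If a filter has a regular kick at time $s$, then its next kick is regular and occurs at time $s+\Pi_z+O(1)$. In between, $X_t=(1+J_z)q^{t-s}(1+O(\varepsilon))$.

*Proof.* By (E.4), $X_{s+1}=1+J_z+O(\varepsilon)$. Afterwards $X_t$ is multiplied by $q=1-O(\varepsilon)$ at each step, until it crosses a threshold of the form $1+O(\varepsilon)$. The constants in this threshold come from (E.1), so they do not accumulate. A relative error $O(\varepsilon)$ changes the crossing time by $O(\varepsilon/\tilde\gamma)=O(1)$. ∎

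In particular, after a regular kick, $X_t$ stays in $[1-o(1),1+2\rho+o(1)]$.

Suppose that all filters have $1-o(1)\le X_t\le O(1)$. Then (4.1) gives $P_t/(\varepsilon C^*)=X_t+1+o(1)$ and $Q_t/(\varepsilon C^*)=X_t-1+o(1)$. Let $\bar X_z$ be the average of $X_t$ over the bulk filters of $G_z$. By (4.2) and Lemma A.1(4),

$$\frac{\bar y(z)F(z)}{S\varepsilon C^*}=1+\frac{\bar X_z-\bar X_{z'}}2+o(1).\tag{E.5}$$

**Lemma E.2.** Let $I$ be an interval of $\Theta(B/\gamma)$ steps, with $B\gg\varepsilon\sqrt n$, before which every filter has had a regular kick. Suppose that there are numbers $t_z^*$ such that the successive kicks of each bulk filter in $G_z$ during $I$ occur at times $t_z^*+k\Pi_z+o(1/\gamma)$. Suppose also that the hypotheses of Lemma C.2 hold with $C(t)=(1+o(1))C^*$.

Then, for each $z$, the test error conditional on $\mu=z$ is $1-p-o(1)$ on a fraction $\Phi(\rho)+o(1)$ of $I$. It is $p+o(1)$ on a fraction $1-\Phi(\rho)-o(1)$ of $I$.

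*Proof.* Let $\phi_z(t)$ be the fractional part of $(t-t_z^*)/\Pi_z$. When $\phi_z(t)$ is bounded away from $0$ and $1$, Lemma E.1 gives

$$\bar X_z=(1+2\rho)^{1-\phi_z(t)}+o(1).$$

Fix integers $(k,l)\ne(0,0)$, and put $\omega=k/\Pi_z+l/\Pi_{z'}$. This frequency tends to zero, so the average of $e^{2\pi i(k\phi_z+l\phi_{z'})}$ over $I$ is $O(1/(|I|\,|\omega|))$. There are two cases.

- If $k+l\ne0$, then $|\omega|=\Theta(\gamma)$.
- If $k+l=0$, then (E.3) gives $|\omega|=\Omega(\gamma/(\psi\varepsilon\sqrt n))$.

In both cases the average tends to zero. By Weyl's criterion, $(\phi_z,\phi_{z'})$ is asymptotically uniform on the unit square.

The empirical law of (E.5) over $I$ therefore converges to the law of $1+\frac12\big((1+2\rho)^{U'}-(1+2\rho)^{U}\big)$. This law has no atom at zero and gives mass $\Phi(\rho)$ to the negative axis. Apply Lemma C.2 and let $\nu\to0$. ∎

### E.2 Completing the Proof

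**Stationarity.** Here $H=O(\log n)$. Since $nm\delta\to0$, w.h.p. no $\bar\zeta_{r,i}$ lies in $[-2\kappa_0\delta,2\kappa_0\delta]$. Hence $s_i^\pm=s_i$.

For $s\in[1/4,1]$, the number $x=sA_\infty(s)$ solves $x(1+e^x)=sh/\gamma$. Thus $\frac15\log n\le x=O(\log n)$. Lemma A.3(3) gives $A_t(s)=A_\infty(s)(1+O(n^{-2}))$ for $t\ge T_0$.

Since $\delta\log n=o(1/n)$, (B.3) and (B.4) now give, on $[T_0,T]$,

$$\alpha_i^t=A_\infty(s_i)(1+O(1/n)),\qquad y_if(W^t,x_i)=s_iA_\infty(s_i)+O(1/n).$$

Both $\log g$ and $\log\ell$ are 1-Lipschitz. Therefore $hg_i^t=\gamma A_\infty(s_i)(1+O(1/n))$, and the loss is constant up to a factor $1+O(1/n)$. The loss is $O(\varepsilon\log n)$ because $\ell\le2g$ on $[0,\infty)$. Together with Proposition 4.1, this proves conclusion 1.

These estimates and (A.1) also give (E.1), with

$$C_z^*=\frac4{(1-2p)n}\sum_{i:\mu_i=z}y_i\bar y(z)A_\infty(s_i\vee\tfrac14),\qquad C^*=\mathbb E A_\infty(s_1\vee\tfrac14)=\Theta(\log n).$$

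The first part of (E.2) follows from Chebyshev's inequality. For the second part, use Step 2 of Appendix B. The difference $C_z^*-C_{z'}^*$ is a sum of $n$ independent, identically distributed, centered terms. Each has magnitude $\Theta(C^*/n)$ with probability $1/2$ and is zero otherwise. The central limit theorem gives the lower bound in (E.2) w.h.p.

**Times of the kicks.** By Lemma C.1, $K_t=\Omega(q^{T_0})=\Omega(1)$ for $2\le t\le T_0$, whereas $E_z(t)=O(\varepsilon\log n)$. So no filter is kicked again before $T_0$. All later kicks are positive by (E.1), and Lemma 4.2 applies up to time $T$.

By Lemma C.1 and (E.4), the next kick of a bulk filter in $G_z$ is regular and occurs at time $t_z^*+O(1)$, where

$$t_z^*=\tilde\gamma^{-1}\log\big(2c(1)/E_z^*\big).$$

The next kick of a wedge filter is regular and occurs at time $t_z^*+O(1/\gamma)$. By Lemma E.1, the $k$-th kick of a bulk filter after $T_0$ occurs at time

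$$t_z^*+(k-1)\Pi_z+O(k).\tag{E.6}$$

Since $C^*=\Theta(\log n)$, we have $\gamma(t_z^*-T_0)\to\infty$ and $\gamma(T_1-t_z^*)\to\infty$. Formula (E.5) is valid from time $t_z^*-O(1/\gamma)$ on.

**Conclusion 2.** For $t\ge T_1$, every filter has had a regular kick. So (E.5) is at least $1-\rho-o(1)$ for all $z$, and Lemma C.2 applies.

**Conclusion 3.** Choose $z\in\{u,v\}$ with $E_z^*>E_{z'}^*$. Then $\Pi_z<\Pi_{z'}$, and (E.3) gives

$$1\ll\frac1{\tilde\gamma\psi\varepsilon\sqrt n}\le t_{z'}^*-t_z^*\ll\frac1\gamma .$$

Fix $k$. By (E.6), all bulk filters of $G_z$ receive their $k$-th kick within $O(1)$ steps of each other, and before any bulk filter of $G_{z'}$ does. Let $t_k$ be the step after the last of these kicks.

At time $t_k$ we have $\bar X_z=1+2\rho+o(1)$. We also have $\bar X_{z'}=1+o(1)$, since the filters of $G_{z'}$ are $o(1/\gamma)$ steps away from their kick. Formula (E.5) for $z'$ then equals $1-\rho+o(1)<0$. Lemma C.2 gives $R_{t_k}\ge p+(1-2p)/4-o(1)$.

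Now let $t'_k=\lfloor t_z^*+(k-\frac12)\Pi_z\rfloor$. The four values of $t^*$ agree up to $o(1/\gamma)$, and so do the four periods. Hence all four averages $\bar X$ equal $\sqrt{1+2\rho}+o(1)$ at time $t'_k$. Formula (E.5) equals $1+o(1)$ for every signal, so $R_{t'_k}=p+o(1)$.

**Conclusion 4.** Up to time $T$, each filter has $O(B+\log n)=o(1/\gamma)$ kicks. By (E.6), Lemma E.2 applies to $I=[T_1,T]$. Averaging over the four signals completes the proof. ∎

## Appendix F. Proof of Theorem 3.4

We first show that a typical orbit of the idealized dynamics stays away from the kink.

**Lemma F.1.** Fix $\gamma\in(0,1/4)$. Define $\hat Q_1=-x$ and $\hat Q_{t+1}=q\hat Q_t-x+\mathbf 1\{\hat Q_t<0\}$. Then $\inf_{t\ge1}|\hat Q_t|>0$ for almost every $x\in(0,\gamma/2)$.

*Proof.* Constants in this proof may depend on $\gamma$ and on the range of $x$. By induction, $\hat Q_t\ge-x$, so the value $y$ just after a kick lies in $[1-2x,1-x]$. The gap to the next kick is

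$$2+\lfloor\tilde\gamma^{-1}\log(1+\gamma y/x)\rfloor .$$

Here $1+\gamma y/x\ge5/2$, and the quantity inside the floor varies by at most $2/5$ as $y$ varies. Restrict $x$ to a sufficiently short compact interval. The gaps then take at most two values, both at least $\tilde\gamma^{-1}\log(5/2)$.

Since $\log2/\log(5/2)<0.8$, there are $O(q^{-0.8N})$ possible patterns of kicks in $N$ consecutive steps. We also have

$$\hat Q_t=-\frac{x(1-q^t)}{\gamma}+\sum_{1\le s<t}q^{t-1-s}\mathbf 1\{\hat Q_s<0\}.$$

If $t>N$ and $|\hat Q_t|\le q^N$, then $x$ lies within $O(q^N)$ of a number determined by the pattern of the last $N$ steps. The set of such $x$ has measure $O(q^{0.2N})$, which tends to zero.

Thus almost every $x$ has $\inf_{t>N}|\hat Q_t|>0$ for some $N$. The displayed formula also shows that only countably many $x$ have $\hat Q_t=0$ for some $t$. ∎

**Choice of parameters.** Put

$$N_z=\frac4{(1-2p)n}\sum_{i:\mu_i=z}y_i\bar y(z),\qquad x_z=\frac{N_{z'}-(1-\varepsilon)N_z}{N_{z'}+N_{-z'}}.$$

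If $\gamma/\varepsilon\to\rho$, then w.h.p. $N_z=1+o(\varepsilon)$. Hence $x_z=(1+o(1))\gamma/(2\rho)\in(0,\gamma/2)$.

For each $n$, the vector $(N_z)$ takes finitely many values. For each value with positive entries, $x_z$ is a nonconstant affine function of $\varepsilon$. By Lemma F.1, we can choose a deterministic $\varepsilon$ with $|\gamma/\varepsilon-\rho|\le1/n$, and a number $\Delta\in(0,1]$, such that $\inf_t|\hat Q_t|\ge\Delta$ for every such $x_z$ in $(0,\gamma/2)$.

Now choose $\eta$, $\|\mu\|$ and $\sigma_0$ so that

$$h=\Delta\gamma^2/n^2,\qquad S=1/n,\qquad \tau=h^2,$$

and put $\lambda=\gamma/\eta$.

**Interpolation for all time.** We always have $\alpha_i^t\le h/\gamma$. By (B.2), all margins are $O(h/\gamma)$, so $g_i^t=\frac12+O(h/\gamma)$. With $C(t)=h(1-q^t)/(2\gamma)$, it follows that for all $t$,

$$\alpha_i^t=C(t)(1+O(h/\gamma)),\qquad c_z(t)=\frac h2\big(N_z+O(h/\gamma)\big).\tag{F.1}$$

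Since $\chi=o(1)$, (B.1) and induction show that a filter with $j=y_i$ that is initially active on $\xi_i$ stays active forever. By (B.2) and Lemma A.1(3), every margin is at least $(\frac12-o(1))C(t)>0$ for $t\ge1$. The hypotheses of Lemmas 4.2 and C.2 also hold at all times.

**Synchronization for all time.** Lemma A.1(2) gives $P_0,Q_0=O(\tau/S)=O(nh^2)$. Consider a bulk filter in $G_z$, and the idealized orbit with $x=x_z$. As long as their kicks have coincided, (4.1) and (F.1) give

$$Q_t=\frac h2(N_{z'}+N_{-z'})\hat Q_t+O\Big(nh^2+\frac{h^2}{\gamma^2}\Big).$$

The error is $o(h\Delta)$, so $Q_t$ and $\hat Q_t$ have the same sign. By induction, all bulk filters of $G_z$ are kicked at exactly the same times, forever.

**Oscillation.** For $t\ge\gamma^{-1}\log n$, (E.1) holds with $C^*=h/(2\gamma)$ and $C_z^*=N_zC^*$. The central limit theorem gives (E.2) w.h.p.

By (F.1), a step without a kick takes $Q_t>0$ to $Q_{t+1}\ge-O(\varepsilon h)$, and a step with a kick increases $Q_t$. So every filter has $Q_t\ge-O(\varepsilon h)$ at all times. Since $\varepsilon h=O(\varepsilon)E_z^*$, equation (E.4) shows that every kick after time $\gamma^{-1}\log n$ is regular. Each filter is kicked infinitely often, because otherwise $X_t\to0$.

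Take $B=n^{1/4}$, and consider any sufficiently late interval of $\lceil B/\gamma\rceil$ steps. It contains $O(B)=o(1/\gamma)$ kicks per filter. Lemma E.1 and synchronization therefore verify the hypotheses of Lemma E.2.

For $1<\rho\le2$, the event defining $\Phi(\rho)$ requires $(1+2\rho)^{U'}<2\rho-1$ and $(1+2\rho)^U>3$. Hence

$$0<\Phi(\rho)\le\frac{\log3}{\log5}\Big(1-\frac{\log3}{\log5}\Big)<\frac14 .$$

By Lemma E.2, every such interval contains a time with $R_t\ge p+(1-2p)/4-o(1)$. By a union bound over the four signals, it also contains a time with $R_t=p+o(1)$. ∎

## References

- Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS*.
- Beck, A., Levi, N. and Bar-Sinai, Y. (2024). Grokking at the edge of linear separability. Preprint.
- Boursier, E., Pesme, S. and Dragomir, R.-A. (2025). A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. Preprint.
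- Cao, Y., Chen, Z., Belkin, M. and Gu, Q. (2022). Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526.
- Frei, S., Chatterji, N. S. and Bartlett, P. L. (2022). Benign overfitting without linearity. *COLT*.
- Gning, B. M. and Dohmatob, E. (2026). Statistical vignettes on the grokking phenomenon. arXiv:2610.18811.
- Kim, T. (2026). Grokking on the weight-decay clock. arXiv:2607.23967.
- Kou, Y., Chen, Z., Chen, Y. and Gu, Q. (2023). Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145.
- Kumar, S. K. (2024). GD doesn't make the cut. arXiv:2401.08426.
- Lobacheva, E. et al. (2021). On the periodic behavior of neural network training with batch normalization and weight decay. *NeurIPS*.
- Lyu, K. et al. (2024). Dichotomy of early and late phase implicit biases can provably induce grokking. arXiv:2311.18817.
- Maennel, H., Bousquet, O. and Gelly, S. (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.
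- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*.
- Meng, X., Zou, D. and Cao, Y. (2023). Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. arXiv:2310.01975.
- Nagumo, J. and Sato, S. (1972). On a response characteristic of a mathematical neuron model. *Kybernetik*.
- Nogueira, A., Pires, B. and Rosales, R. A. (2018). Topological dynamics of piecewise λ-affine maps. *Ergodic Theory and Dynamical Systems*.
- Power, A. et al. (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. Preprint.
- Soudry, D. et al. (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Thilak, V. et al. (2022). The slingshot mechanism. Preprint.
- Varma, V. et al. (2023). Explaining grokking through circuit efficiency. Preprint.
- Xu, M., Vardi, G. and Safran, I. (2026). To grok grokking: provable grokking in ridge regression. arXiv:2601.19791.
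- Xu, Z., Wang, Y., Frei, S., Vardi, G. and Hu, W. (2024). Benign overfitting and grokking in ReLU networks for XOR cluster data. arXiv:2310.02541.
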